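\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage[round]{natbib}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection}{1em}{}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}
\newcommand{\tsls}{\hat{\beta}^{\textnormal{2SLS}}}

\title{\Large Bias Dominance over Two-Stage Least Squares\\ with Any Number of Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-stage shrinkage is known to reduce the bias of two-stage least squares (2SLS) uniformly when there are four or more instruments for a single endogenous regressor. I settle the question of bias dominance for any number $m$ of endogenous regressors and any number $\ell>m$ of instruments, with homoscedastic Normal noise of unknown covariance. Among estimators with a finite moment of order above one, 2SLS is dominated in bias if and only if $\ell\geq3$. For $\ell\geq m+2$, I give an explicit sequence of finite-variance estimators that starts at 2SLS. Each has strictly less bias than its predecessor in every identified canonical direction, however weak the instruments, and the bias of the $q$th decays at least as the $(q+1)$st inverse power of instrument strength. The construction rests on a complete-monotonicity property of the exact 2SLS bias in the number of instruments.
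\end{abstract}

\section*{Introduction}

Overfitting in the first stage biases the two-stage least-squares (2SLS) estimator. \citet{Spiess} shows that a control-function estimator with James--Stein shrinkage in the first stage has uniformly smaller bias. His theorem requires a single endogenous regressor and $\ell\geq4$ instruments, and he conjectures that three instruments should suffice. I prove that they suffice in every overidentified model, whatever the number $m$ of endogenous regressors. In the only remaining overidentified model, with one regressor and two instruments, no estimator with a finite moment of order above one dominates 2SLS.

For $\ell\geq m+2$, the proposed estimator adds a few artificial instruments, records how 2SLS responds, and extrapolates back to $m+1$ instruments. This can be read as a matrix-valued adjustment of the first stage. I show that one minus the relative bias of 2SLS is a completely monotone sequence in the number of instruments. As a result, every further order of extrapolation lowers the exact bias, and no order overcorrects. The estimator keeps all the moments of 2SLS. Even for $m=1$ and $\ell\geq5$, a fourth-order extrapolation has uniformly less bias than Spiess's estimator at the tuning that removes its leading bias term. The case $\ell=m+1\geq3$ needs a separate shrinkage rule.

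Bias correction by linear combination has a long history. \citet{Nagar} finds that the leading term of the 2SLS bias is proportional to $\ell-m-1$. \citet{Sawa} cancels it by combining 2SLS with OLS, and \citet{IP} and \citet{HHP} develop further corrections within the $k$-class and its extensions. I recall the use of redundant instruments for this purpose from the work of Iglesias and Phillips, and adding noise in order to extrapolate it away is the simulation--extrapolation idea of \citet{CS}. What I add is an exact ordering of biases that holds at every parameter value and every order. Exact moments of 2SLS are given by \citet{Richardson} for one regressor and by \citet{HKS} for several, and \citet{HK} study the underlying inverse non-central Wishart matrix. I use the zonal-polynomial tools of that literature.

Bias cannot be removed altogether \citep{HP}, unless the first stage is restricted, for example in sign \citep{AA}. \citet{AM} show that 2SLS with one regressor, at least three instruments and known covariance is inadmissible under squared-error loss. That result concerns a different criterion, and I show that with one regressor no estimator improves on 2SLS under both.

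Section~\ref{sect:setup} states the model. Section~\ref{sect:est} introduces the extrapolation estimators and orders their biases. Section~\ref{sect:three} establishes the three-instrument threshold, and Section~\ref{sect:inv} records invariance properties.

\section{Setup with Several Endogenous Regressors}\label{sect:setup}

The target is $\beta\in\R^m$ in the model
\begin{align*}
Y_i&=\alpha+X_i'\beta+W_i'\gamma+U_i,\\
X_i&=\alpha_X+\pi'Z_i+\gamma_X'W_i+V_i,
\end{align*}
with $n$ observations, controls $W_i\in\R^k$ and instruments $Z_i\in\R^\ell$. I condition on $(Z,W)$ throughout. The errors $(U_i,V_i')'$ are iid centered Normal with unknown positive definite covariance. Write $\Sigma=\operatorname{Var}(V_i)$, $\delta=\Sigma^{-1}\operatorname{Cov}(V_i,U_i)$ and $\omega^2=\operatorname{Var}(U_i\mid V_i)$. I assume that $(\mathbf 1,W,Z)$ has full column rank and that
\[
d=\ell-m-1\geq0,\qquad s=n-1-k-\ell\geq m.
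\]
The first inequality is the condition for 2SLS to have a mean \citep{Kinal}. There is no restriction on $\pi$.

As in \citet{Spiess}, partial out $(\mathbf 1,W)$ and choose an orthonormal basis whose first $\ell$ elements span the residualized instruments. Keeping the names $X,Y$ for the transformed data gives
\begin{equation}\label{eq:model}
X=\begin{pmatrix}X_z\\X_r\end{pmatrix}=\begin{pmatrix}\mu\\0\end{pmatrix}+V,
\qquad
Y=\begin{pmatrix}Y_z\\Y_r\end{pmatrix}=X\beta+V\delta+\omega\varepsilon.
\end{equation}
Here $\mu\in\R^{\ell\times m}$, the $\ell+s$ rows of $V$ are iid $\N(0,\Sigma)$, and $\varepsilon\sim\N(0,\I_{\ell+s})$ is independent of $V$. Let
\[
T=X_z'X_z,\qquad S=X_r'X_r,\qquad \tsls=T^{-1}X_z'Y_z,\qquad \hat\beta^r=S^{-1}X_r'Y_r.
\]

An estimator \emph{dominates 2SLS in bias} if the norm $(b'\Sigma b)^{1/2}$ of its bias $b$ is at most that of 2SLS at all parameter values, and smaller at some. For $m=1$ this compares absolute biases.

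The estimators below satisfy a stronger, direction-by-direction comparison. Choose $A$ with $A'\Sigma A=\I_m$ and $A'\mu'\mu A=\diag(\theta_1,\dots,\theta_m)$. The $\theta_j\geq0$ are the eigenvalues of the concentration matrix. Replace $(X,\beta,\delta)$ by $(XA,A^{-1}\beta,A^{-1}\delta)$ and rotate the first $\ell$ rows, so that
\begin{equation}\label{eq:canon}
\Sigma=\I_m,\qquad \mu=\begin{pmatrix}\diag(\sqrt{\theta_1},\dots,\sqrt{\theta_m})\\0\end{pmatrix}.
\end{equation}
The estimators I construct are equivariant under this change (Proposition~\ref{prop:inv}), so I analyze them in these \emph{canonical coordinates}. Computing them does not require knowledge of $A$.

Each of them will have bias $B_j\delta_j$ in coordinate $j$, and I call $B_j$ the \emph{relative bias}. Lowering every $|B_j|$ lowers the bias in every norm that is diagonal in these coordinates. This includes the norm above and the one weighted by $\E[X'X]$, the population version of the weighting in \citet{SY}.

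Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $(x)_h=x(x+1)\cdots(x+h-1)$.

\section{Instrument-Extrapolation Estimator}\label{sect:est}

For $i=0,\dots,s$, let $P_i$ be the orthogonal projection onto a uniformly distributed $i$-dimensional subspace of $\R^s$, drawn independently of the data. Define
\[
\hat b_i=\E\left[(T+X_r'P_iX_r)^{-1}(X_z'Y_z+X_r'P_iY_r)\,\middle|\,X,Y\right].
\]
This is 2SLS with $i$ additional computer-generated Normal instruments, averaged over their draws. Thus $\hat b_0$ is 2SLS and $\hat b_s$ is OLS. (An average over finitely many draws has the same bias.) For $d\geq1$ and $0\leq q\leq s$, I propose
\begin{equation}\label{eq:est}
\hat\beta_q=\sum_{i=0}^q c_{q,i}\,\hat b_i,
\qquad
c_{q,i}=(-1)^i\binom qi\frac{(d)_{q+1}}{q!\,(d+i)}.
\end{equation}
These weights evaluate the polynomial through $\hat b_0,\dots,\hat b_q$ at $i=-d$, which corresponds to $m+1$ instruments. In particular, $\hat\beta_0=\tsls$ and $\hat\beta_1=\hat b_0+d(\hat b_0-\hat b_1)$.

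To see the link to first-stage shrinkage, estimate $\mu$ by $\hat\mu=X_zG^{-1}$ and regress $Y$ on $X$ and the control function $X-(\hat\mu',0)'$. The coefficient on $X$ is
\begin{equation}\label{eq:cf}
\hat\beta^r+G(\tsls-\hat\beta^r).
\end{equation}
The estimator $\hat\beta_q$ has this form with $G=\sum_ic_{q,i}\E[(T+X_r'P_iX_r)^{-1}\mid X]\,T$. Indeed, the residual $Y_r-X_r\hat\beta^r$ drops out of $\hat b_i$, because the law of the random subspace is unchanged by the reflection that fixes the columns of $X_r$ and negates their orthogonal complement. For $q=1$ the eigenvalues of $G$ lie in $[1,d+1]$, so the first stage is shrunk by factors that stay away from zero.

I first express the bias of 2SLS in a convenient form. Let $M_j$ project onto the orthogonal complement of the columns of $X_z$ other than the $j$th, and let $\Lambda_j=(M_j)_{jj}\in[0,1]$. For $m=1$, $\Lambda_1=1$.

\begin{lem}[Exact bias of 2SLS]\label{lem:bias}
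Let $a=d/2$. In canonical coordinates,
\begin{equation}\label{eq:mom}
\sup_\theta\E\|T^{-1}\|^{p/2}<\infty\qquad\text{for }0<p<d+2,
\end{equation}
and 2SLS has finite moments of all these orders $p$. Its relative bias is
\begin{equation}\label{eq:B}
\begin{split}
B_j(\ell)&=1-\E\left[\frac{\theta_j\Lambda_j}{2}\int_0^1(1-v)^ae^{-v\theta_j\Lambda_j/2}\,dv\right]\\
&=\sum_{h=0}^\infty\frac{(-\theta_j/2)^h\E[\Lambda_j^h]}{(a+1)_h}.
\end{split}
\end{equation}
This equals $\E[e^{-\theta_j\Lambda_j/2}]$ if $d=0$, and $d\,\E[(T^{-1})_{jj}]$ if $d\geq1$.
\end{lem}

\begin{proof}
Let $x_j$ and $\mu_j$ be the $j$th columns of $X_z$ and $\mu$, and let $\tilde x=M_jx_j$. The $j$th row of $T^{-1}X_z'$ is $\tilde x'/\|\tilde x\|^2$, and $(T^{-1})_{jj}=\|\tilde x\|^{-2}$. Given the other columns, $\tilde x$ is Normal with identity covariance on a space of dimension $d+2$. Its mean $M_j\mu_j$ has squared norm $\theta_j\Lambda_j$. Hence $\|\tilde x\|^2$ is stochastically at least $\chi^2_{d+2}$, which gives \eqref{eq:mom}. The moments of $\tsls-\beta=T^{-1}X_z'(V_z\delta+\omega\varepsilon_z)$ follow by H\"older's inequality.

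The bias is $(\I_m-\E[T^{-1}X_z'\mu])\delta$. Changing the signs of both row $j$ and column $j$ of $X_z$ preserves its law, and negates the off-diagonal entries in row and column $j$ of $T^{-1}X_z'\mu$. The expectation is therefore diagonal.

Put $y=\theta_j\Lambda_j/2$. Write $\|\tilde x\|^{-2}=\frac12\int_0^\infty e^{-t\|\tilde x\|^2/2}dt$, take Gaussian expectations, and substitute $v=t/(1+t)$. This gives
\begin{align*}
\E\left[\frac{\tilde x'\mu_j}{\|\tilde x\|^2}\,\middle|\,M_j\right]&=y\int_0^1(1-v)^ae^{-yv}\,dv,\\
\E\left[\frac{1}{\|\tilde x\|^2}\,\middle|\,M_j\right]&=\frac12\int_0^1(1-v)^{a-1}e^{-yv}\,dv\qquad(a>0).
\end{align*}
The first identity yields \eqref{eq:B}, with the series obtained by expanding $e^{-yv}$. The case $d=0$ is immediate. For $d\geq1$, integrate the first identity by parts and compare with the second.
\end{proof}

Adding irrelevant instruments raises $\ell$ and leaves $\theta=(\theta_1,\dots,\theta_m)$ unchanged. The next lemma describes the effect on the bias. The difficulty for $m\geq2$ is that the law of $\Lambda_j$ changes with $\ell$ and depends on the strength of all other directions.

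\begin{lem}[Complete monotonicity in the number of instruments]\label{lem:cm}
Fix $\theta$ with $\theta_j>0$. There is a positive measure $\nu_j$ on $(0,1)$, with total mass strictly between $0$ and $1$, such that
\[
B_j(\ell)=1-\int u^{\ell-m-1}\,\nu_j(du)\qquad\text{for all }\ell\geq m+1.
\]
\end{lem}

I prove this lemma after drawing its main consequence.

\begin{thm}[Bias dominance at every order]\label{thm:main}
Let $m\geq1$ and $\ell\geq m+2$. For $0\leq q\leq s$, the estimator $\hat\beta_q$ has finite moments of all orders below $\ell-m+1$, and in particular finite variance. Its bias in canonical coordinate $j$ is $B_{j,q}\delta_j$, where:
\begin{enumerate}
\item If $\theta_j=0$, then $B_{j,q}=1$ for all $q$. If $\theta_j>0$, then
\[
B_j(\ell)=B_{j,0}>B_{j,1}>\dots>B_{j,s}>B_j(m+1)>0.
\]
Thus each $\hat\beta_q$ with $q\geq1$ dominates 2SLS in bias, with strict inequality whenever $\mu\delta\neq0$.
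\item For fixed $\ell,m,q$, we have $\max_jB_{j,q}=O(\theta_{\min}^{-(q+1)})$ as $\theta_{\min}=\min_j\theta_j\to\infty$, uniformly in the other eigenvalues.
\item $B_{j,q}$ does not depend on $s$, and $B_{j,q}\to B_j(m+1)$ as $q\to\infty$ with $s\geq q$.
\end{enumerate}
\end{thm}

The limit $B_j(m+1)$ is the relative bias of an infeasible 2SLS estimator that uses only $m+1$ linear combinations of the instruments, chosen to retain the entire first-stage signal.

\begin{proof}
Given $P_i$, the estimator averaged in $\hat b_i$ is 2SLS in a model with $\ell+i$ instruments and the same $\theta$ and $\delta$. By Lemma~\ref{lem:bias} and Jensen's inequality, $\hat b_i$ has the stated moments and relative bias $B_j(\ell+i)$. The binomial theorem gives
\[
F_q(u):=\sum_{i=0}^qc_{q,i}u^{d+i}=\frac{(d)_{q+1}}{q!}\int_0^uv^{d-1}(1-v)^q\,dv,
\]
which is the $\operatorname{Beta}(d,q+1)$ distribution function. In particular the weights sum to one, and $B_{j,q}=\sum_ic_{q,i}B_j(\ell+i)$. This equals one if $\theta_j=0$. Otherwise, by Lemma~\ref{lem:cm},
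\begin{equation}\label{eq:Bq}
B_{j,q}=1-\int F_q(u)\,\nu_j(du).
\end{equation}
Differentiating both sides verifies that
\[
F_q(u)-F_{q-1}(u)=\frac{(d)_q}{q!}\,u^d(1-u)^q.
\]
So for $u\in(0,1)$, $F_q(u)$ is strictly increasing in $q$. Its limit is one, since the mean of the Beta distribution tends to zero. This proves the first and third claims, because $\mu\delta\neq0$ exactly when $\theta_j\delta_j\neq0$ for some $j$.

For the rate, let $\zeta_1,\dots,\zeta_q$ be iid $\N(0,\I_m)$ and independent of $T$. The last formula of Lemma~\ref{lem:bias}, applied with $\ell+i$ instruments, cancels the factor $d+i$ in $c_{q,i}$. Hence
\[
B_{j,q}=\frac{(d)_{q+1}}{q!}\E[\Xi_{jj}],
\qquad
\Xi=\sum_{J\subseteq\{1,\dots,q\}}(-1)^{|J|}\Big(T+\sum_{h\in J}\zeta_h\zeta_h'\Big)^{-1}.
\]
Up to sign, $\Xi$ is the integral over $[0,1]^q$ of $\partial_{t_1}\cdots\partial_{t_q}(T+\sum_ht_h\zeta_h\zeta_h')^{-1}$. This derivative is a sum of $q!$ products, each containing $q+1$ inverses and every $\zeta_h\zeta_h'$ once. Therefore
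\[
\|\Xi\|\leq\min\Big\{q!\,\|T^{-1}\|^{q+1}\prod_h\|\zeta_h\|^2,\ 2^q\|T^{-1}\|\Big\}.
\]
On the event $\|V_z\|\leq\sqrt{\theta_{\min}}/2$ we have $\|T^{-1}\|\leq4/\theta_{\min}$, and the first bound contributes $O(\theta_{\min}^{-(q+1)})$. The complementary event has probability exponentially small in $\theta_{\min}$. Its contribution is exponentially small as well, by the second bound, H\"older's inequality, and \eqref{eq:mom} with $p=5/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cm}]
\emph{Step 1: the law of $\Lambda_j$.} I claim that there is a random integer partition $\kappa=(\kappa_1\geq\dots\geq\kappa_{m-1}\geq0)$, whose law does not depend on $\ell$, such that
\begin{equation}\label{eq:beta}
\Lambda_j\sim\prod_{i=1}^{m-1}\operatorname{Beta}\Big(\kappa_i+\frac{\ell-i}2,\frac12\Big),
\qquad
\P(\kappa=0)=e^{-\sum_{i\neq j}\theta_i/2},
\end{equation}
with factors that are independent given $\kappa$. This is trivial for $m=1$, so let $m\geq2$.

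Delete column $j$ of $X_z$. Row $j$ of the result is $\zeta'$ with $\zeta\sim\N(0,\I_{m-1})$. The Gram matrix $\tilde T$ of the other rows is independent of $\zeta$. It is non-central Wishart with $\ell-1$ degrees of freedom, identity scale, and non-centrality $\Theta=\diag(\theta_i)_{i\neq j}$. We have
\[
\Lambda_j=1-\zeta'(\tilde T+\zeta\zeta')^{-1}\zeta=(1+\zeta'\tilde T^{-1}\zeta)^{-1},
\]
whose law given $\tilde T$ depends only on the eigenvalues of $\tilde T$.

I use four standard facts about the zonal polynomials $C_\kappa$, which are homogeneous of degree $|\kappa|=\sum_i\kappa_i$. Let $H$ be uniform on the orthogonal group and $[\kappa]=\prod_i((\ell-i)/2)_{\kappa_i}$.
\begin{itemize}
\item The density of $\tilde T$ relative to the central Wishart law is
$e^{-\tr\Theta/2}\sum_\kappa C_\kappa(\Theta\tilde T/4)/([\kappa]\,|\kappa|!)$.
\item $\E_HC_\kappa(\Theta H\tilde TH')=C_\kappa(\Theta)C_\kappa(\tilde T)/C_\kappa(\I)$.
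\item Under the central law, $\E C_\kappa(\tilde T)=2^{|\kappa|}[\kappa]\,C_\kappa(\I)$.
\item $C_\kappa(\tilde T)=C_\kappa(\I)\E_H\Delta_\kappa(H\tilde TH')$ with $C_\kappa(\I)>0$, where $\Delta_\kappa(LL')=\prod_iL_{ii}^{2\kappa_i}$ for lower triangular $L$.
\end{itemize}
The first three are in \citet[Theorems 10.3.2 and 7.2.5, Corollary 7.2.8]{Muirhead}, and the last is in \citet[Chapter XI]{FK}.

By the first three facts, the eigenvalues of $\tilde T$ are distributed as under a mixture. Its $\kappa$th component is the central Wishart law reweighted in proportion to $C_\kappa(\tilde T)$. The mixing probabilities are $e^{-\tr\Theta/2}C_\kappa(\Theta/2)/|\kappa|!$, and they are free of $\ell$. By the fourth fact and the orthogonal invariance of the central law, reweighting by $\Delta_\kappa$ gives the same eigenvalue distribution.

In the Bartlett decomposition $\tilde T=LL'$ of the central law, the entries of $L$ are independent, with standard Normal entries below the diagonal and $L_{ii}^2\sim\chi^2_{\ell-i}$. Reweighting by $\Delta_\kappa$ only changes the latter to $\chi^2_{\ell-i+2\kappa_i}$. Let $y=L^{-1}\zeta$ and $Q_i=1+\sum_{h\leq i}y_h^2$. Given the first $i-1$ rows of $(L,\zeta)$, the numerator of
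\[
y_i=\frac{\zeta_i-\sum_{h<i}L_{ih}y_h}{L_{ii}}
\]
is $\N(0,Q_{i-1})$ and independent of $L_{ii}$. So $Q_{i-1}/Q_i$ has the $i$th Beta distribution in \eqref{eq:beta}, independently of those rows. The product of these ratios is $1/Q_{m-1}=(1+\zeta'\tilde T^{-1}\zeta)^{-1}$, which proves the claim.

\emph{Step 2: a recursion in $\ell$.} Fix $\kappa$. Put $\lambda=\theta_j/2$ and $\sigma_i=\kappa_i+(m+1-i)/2$, so that the first Beta parameter in \eqref{eq:beta} is $a+\sigma_i$. Let
\[
R(x)=\frac1{x+1}\prod_{i=1}^{m-1}\frac{x+\sigma_i}{x+\sigma_i+1/2}.
\]
For $a\in\{0,\frac12,1,\dots\}$, let $1-f(a)$ denote expression \eqref{eq:B} with expectations taken given $\kappa$. The integral form shows that $0<f(a)<1$. The series form and the Beta moments give
\[
1-f(a)=\sum_{h=0}^\infty(-\lambda)^hR(a)R(a+1)\cdots R(a+h-1),
\]
and hence
\begin{equation}\label{eq:rec}
f(a)=\lambda R(a)\,(1-f(a+1)).
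\end{equation}

Because $\kappa$ is a partition, the poles and zeros of $R$ interlace:
\[
1\leq\sigma_{m-1}<\sigma_{m-1}+\tfrac12\leq\sigma_{m-2}<\dots\leq\sigma_1<\sigma_1+\tfrac12.
\]
The partial-fraction coefficients of $R$ are therefore non-negative. They sum to $\lim_{x\to\infty}xR(x)=1$. Thus $R(x)=\int_0^\infty e^{-xt}g(t)\,dt$, where $g$ is a finite convex combination of functions $e^{-ct}$ with $c\geq1$. In particular, $g$ is smooth and log-convex, with $g(0)=1$ and $0<g(t)\leq e^{-t}$.

\emph{Step 3: positivity.} Let $\varphi$ be the continuous solution on $[0,\infty)$ of the linear Volterra equation
\begin{equation}\label{eq:volt}
\varphi(t)=\lambda g(t)-\lambda\int_0^tg(t-v)e^{-v}\varphi(v)\,dv,
\end{equation}
which exists by successive approximation. I show that $\varphi>0$ by adapting the classical argument for log-convex kernels \citep{Friedman,Miller}. The ratio $\psi=\varphi/g$ satisfies
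\[
\psi(t)=\lambda-\lambda\int_0^t\frac{g(t-v)}{g(t)}e^{-v}\varphi(v)\,dv.
\]
By log-convexity, $g(t-v)/g(t)$ is non-increasing in $t$. As long as $\varphi\geq0$ on $[0,t]$, differentiation therefore gives $\psi'(t)\geq-\lambda e^{-t}\psi(t)$. Since $\psi(0)=\lambda$, it follows that $\psi(t)\geq\lambda e^{-\lambda}$. So $\varphi$ has no first zero, and \eqref{eq:volt} yields $0<\varphi\leq\lambda g$.

The Laplace transform $\hat\varphi(a)=\int_0^\infty e^{-at}\varphi(t)\,dt$ thus lies in $[0,\lambda]$ for $a\geq0$. By \eqref{eq:volt} it satisfies the recursion \eqref{eq:rec}. Iterating that recursion $h$ times and using $0<R(x)\leq1/(x+1)$ gives
\[
|f(a)-\hat\varphi(a)|\leq\frac{\lambda^h(1+\lambda)}{(a+1)_h}\longrightarrow0.
\]
Hence $f=\hat\varphi$. Substituting $u=e^{-t/2}$ expresses $f(d/2)$ as the integral of $u^d$ against a positive measure on $(0,1)$ of mass $f(0)\in(0,1)$. Averaging these measures over $\kappa$, whose law is free of $\ell$, gives $\nu_j$.
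\end{proof}

For a single regressor, the bias can be compared directly with that of the estimator of \citet{Spiess}, which is \eqref{eq:cf} with $G=1+pS/T$. The tuning $p=(\ell-2)/s$ is the only one that cancels its bias term of order $1/\theta_1$.

\begin{prop}[Comparison with James--Stein shrinkage]\label{prop:js}
Let $m=1$, $\ell\geq3$, and let $K$ be Poisson with mean $\theta_1/2>0$. Then
\[
B_{1,q}=\E\prod_{i=0}^q\frac{d+i}{d+i+2K}.
\]
If $\ell\geq5$ and $q\geq4$, or if $\ell\geq7$ and $q\geq2$, this is strictly smaller than the relative bias of Spiess's estimator for every $p\in(0,(\ell-2)/s]$.
\end{prop}

\begin{proof}
Substituting $v=1-u^2$ in \eqref{eq:B} shows that $\nu_1$ has density
\[
\theta_1ue^{-\theta_1(1-u^2)/2}=\sum_{h\geq1}\P(K=h)\,2hu^{2h-1}.
\]
Integrating \eqref{eq:Bq} by parts gives $B_{1,q}=\E\int u^{2K}dF_q(u)$, which is the stated formula.

By the proof of Theorem 1 in \citet{Spiess}, his estimator has relative bias
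\[
\E\left[\frac d{d+2K}\right]-\frac{ps}2\left(\E\left[\frac{d+\theta_1}{d+2K}\right]-1\right),
\]
which decreases in $p$. For $d\geq3$, the Poisson identity $\E[\theta_1/(d+2K)]=\E[2K/(d-2+2K)]$ shows that its value at $ps=d$ is
\[
\E\left[\frac d{d+2K}\cdot\frac{d-2}{d-2+2K}\right].
\]
It thus suffices that $\prod_{i=1}^q(1+\frac{2h}{d+i})>1+\frac{2h}{d-2}$ for all $h\geq1$. The left side is convex in $h$, the right side is linear, and they agree at zero. So only $h=1$ needs checking, where the condition reads
\[
(d+q+1)(d+q+2)(d-2)-d(d+1)(d+2)>0.
\]
This expression increases in $q$. For $q=4$ it is $6d^2+6d-60$, which is positive for $d\geq3$. For $q=2$ it is $2d^2-4d-24$, which is positive for $d\geq5$.
\end{proof}

For larger $p$, the bias of Spiess's estimator changes sign and is of order $1/\theta_1$. For $\ell=4$ and $p=2/s$, it attains the value $e^{-\theta_1/2}$, which $B_{1,q}$ reaches only in the limit. However, his estimator has infinite variance for $\ell\leq6$, since its conditional variance is at least $\omega^2p^2S^2/T^3$.

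\section{Three-Instrument Threshold}\label{sect:three}

With $\ell=m+1$ instruments, the leading bias term of 2SLS vanishes and there is nothing to extrapolate. For $m\geq2$, shrinkage still helps. Consider
\[
\tilde\beta_\eta=\tsls+\eta\,\ind\,S^{-1}T(\tsls-\hat\beta^r),
\qquad
\mathcal E=\{\tr(S^{-1}T)\leq1/4\},
\]
which is the control-function estimator \eqref{eq:cf} with $G=\I_m+\eta\ind S^{-1}T$. Like some of the rules of \citet{AM}, it alters 2SLS only when the observed first stage is weak, but it moves the estimate the opposite way. Let
\[
\eta_0=1\big/\E\big[\chi^{(m\ell-1)/2}e^{3\chi/8}\big]>0,\qquad\chi\sim\chi^2_{ms}.
\]

\begin{thm}[Exact threshold for bias dominance]\label{thm:three}
Let $\ell\geq m+1$. Among estimators that have a finite moment of some order above one at each parameter value, one that dominates 2SLS in bias exists if and only if $\ell\geq3$. Specifically, in the cases not covered by Theorem~\ref{thm:main}:
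\begin{enumerate}
\item If $\ell=m+1\geq3$ and $0<\eta\leq\eta_0$, then $\tilde\beta_\eta$ has finite moments of all orders below two. Its relative biases satisfy $0<\tilde B_j\leq B_j(\ell)$, with strict inequality whenever $\theta_j>0$.
\item If $m=1$ and $\ell=2$, any estimator in this class whose absolute bias nowhere exceeds that of 2SLS has the same bias as 2SLS everywhere.
\end{enumerate}
\end{thm}

The constant $\eta_0$ is very small. The first part serves to locate the threshold, and I do not claim a gain of practical size in that case.

\begin{proof}
For the first part, work in canonical coordinates. On $\mathcal E$ we have $\|X_zS^{-1/2}\|_F\leq1/2$. The correction $\eta\ind S^{-1}X_z'(Y_z-X_zS^{-1}X_r'Y_r)$ therefore has norm at most $\eta\ind\|S^{-1/2}\|\,\|Y\|$. Given $S$, the event $\mathcal E$ confines $X_z$ to a set of volume at most $(\det S)^{\ell/2}$, and the density of $X_z$ is at most one. Hence
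\[
\E\big[\ind\|S^{-1/2}\|^\ell\big]\leq\E\big[(\tr S)^{(m-1)\ell/2}\big]<\infty.
\]
Since $\ell\geq3$, H\"older's inequality shows that the correction has finite variance. With Lemma~\ref{lem:bias}, this gives the stated moments.

We have $\E[\tsls-\hat\beta^r\mid X]=-T^{-1}X_z'\mu\delta$. The sign-change argument of Lemma~\ref{lem:bias}, now also negating column $j$ of $X_r$, shows that $\E[\ind S^{-1}X_z'\mu]$ is diagonal. Thus
\[
\tilde B_j=B_j(\ell)-\eta D_j,\qquad D_j=\sqrt{\theta_j}\,\E\big[\ind(X_zS^{-1})_{jj}\big].
\]
It remains to show that $D_j>0$ when $\theta_j>0$, and that $\eta_0D_j<B_j(\ell)$.

For positivity, fix $S$ and let $\Phi(t)$ be the expectation of $(1/4-\tr(X_zS^{-1}X_z'))_+$ when the entry $\mu_{jj}$ is set to $t$. As a Gaussian convolution of a compactly supported non-negative function, $\Phi$ is positive, real analytic, and vanishes at infinity. It is even, as one sees by negating row $j$. It is log-concave because convolution preserves log-concavity \citep{Prekopa}. Hence $\Phi'\leq0$ on $(0,\infty)$. If $\Phi'(t)=0$ for some $t>0$, log-concavity would make $\Phi$ constant on $[-t,t]$, and analyticity would make it constant everywhere, which is impossible. So
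\[
-2\E\big[\ind(X_zS^{-1})_{jj}\,\big|\,S\big]=\Phi'(\sqrt{\theta_j})<0
\]
for $\theta_j>0$, and then $D_j>0$.

For an upper bound on $D_j$, let $\vartheta=\sum_i\theta_i=\|\mu\|_F^2$. We have $\|x-\mu\|_F^2\geq\frac34\vartheta-3\|x\|_F^2$, since the difference is $\|2x-\mu/2\|_F^2$. On $\mathcal E$, $\|X_z\|_F^2\leq\tr S/4$. As $m\ell\geq6$, the density of $X_z$ on $\mathcal E$ is thus at most $(2\pi)^{-3}e^{-3\vartheta/8+3\tr S/8}$. Combine this with the volume bound, the inequality $\|S^{-1/2}\|(\det S)^{\ell/2}\leq(\tr S)^{(m\ell-1)/2}$, and $\tr S\sim\chi^2_{ms}$ to get
\[
\eta_0D_j\leq(2\pi)^{-3}\sqrt\vartheta\,e^{-3\vartheta/8}<\tfrac16e^{-\vartheta/3}.
\]
The last step uses $\sqrt\vartheta e^{-\vartheta/24}\leq3$.

Finally, I bound $B_j(\ell)=\E[e^{-\theta_j\Lambda_j/2}]$ from below. If $\theta_j\leq2\vartheta/3$, it is at least $e^{-\vartheta/3}$. Otherwise \eqref{eq:beta} gives $\P(\kappa=0)\geq e^{-\vartheta/6}$. Given $\kappa=0$, the product in \eqref{eq:beta} is at most its last factor, which is present because $m\geq2$. That factor is $\operatorname{Beta}(1,1/2)$, with density at least $1/2$, so it is below $1/3$ with probability at least $1/6$. In both cases $B_j(\ell)\geq\frac16e^{-\vartheta/3}$, which proves the first part.

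For the second part, let $\Delta$ be the difference between the estimator and 2SLS. Fix $\Sigma$ and rescale so that $\Sigma=1$. Also fix $\omega$, real numbers $b$ and $c$, and a unit vector $e\in\R^2$. Consider the parameter path
\[
\mu=xe,\qquad\delta=c/x,\qquad\beta=b-c/x,\qquad x\neq0.
\]
By \eqref{eq:model}, $Y-bX$ is independent of $X$ and its law does not vary along the path. With $N=e'X_z$, the law $\P_x$ of the data therefore has density $e^{xN-x^2/2}$ relative to the limiting Normal law $\P_0$. By Lemma~\ref{lem:bias}, 2SLS has bias $(c/x)e^{-x^2/2}$, so $|\E_x\Delta|\leq2|c/x|e^{-x^2/2}$.

For complex $z$, define
\[
\Psi(z)=\E_0[\Delta e^{zN}]=\E_1[\Delta e^{(z-1)N+1/2}].
\]
Since $\Delta$ has a moment of order above one under $\P_1$, H\"older's inequality shows that $\Psi$ is entire and that $|\Psi(x+\mathrm iy)|\leq Ce^{Cx^2}$ for some $C>0$. On the real axis, $|\Psi(x)|\leq2|c/x|$ for $x\neq0$. Enlarging $C$, we may thus assume $|\Psi|\leq C$ on $\R$.

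I now use the standard argument behind the uncertainty principle of \citet{Hardy}. For $\epsilon>0$, the function $\Psi(z)e^{\mathrm i\epsilon z^2}$ has modulus $|\Psi(z)|e^{-2\epsilon xy}$. In the first quadrant, this is at most $C$ on the real axis and wherever $2\epsilon y\geq Cx$. The remaining sector has opening less than $\pi/2$ and the function has order at most two, so the Phragm\'en--Lindel\"of principle gives the same bound there. Letting $\epsilon\to0$ and treating the other quadrants symmetrically shows that $\Psi$ is bounded. It is then constant, and it is zero because $\Psi(x)\to0$ as $x\to\infty$.

So $\E_x\Delta=0$ for all real $x$. Every distribution in the model is some $\P_x$, where those with $\mu=0$ correspond to $c=x=0$. This proves the second part.
\end{proof}

With one regressor, three instruments also suffice for 2SLS to be inadmissible under squared-error loss when the covariance is known \citep{AM}. The two improvements cannot be combined.

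\begin{prop}[No joint improvement in bias and risk]\label{prop:joint}
Let $m=1$ and $\ell\geq3$. An estimator whose absolute bias and mean squared error are both nowhere larger than those of 2SLS equals 2SLS almost surely.
\end{prop}

\begin{proof}
Restrict to $\Sigma=\omega=1$ and $\delta=-\beta$. Then $X$ and $Y$ are independent with identity covariance, and $Y_z$ has mean $\beta\mu$. Let $\Delta$ be the difference from 2SLS. By \eqref{eq:mom} and the risk comparison, its second moment at $\beta=0$ is bounded uniformly in $\mu$.

The bias of 2SLS is $-\beta B_1(\ell)$ with $B_1(\ell)>0$. So $\E\Delta\geq0$ for $\beta>0$, with equality at $\beta=0$. Differentiating at $\beta=0$, and comparing risks there, gives
\[
\E_\mu[H(X_z)'\mu]\geq0,\qquad\E_\mu[\Delta^2]\leq-2\E_\mu[H(X_z)'X_z/T].
\]
Here all expectations are at $\beta=0$, and $H(X_z)=\E[\Delta Y_z\mid X_z]$ does not depend on $\mu$.

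Average both inequalities over $\mu$ uniform on the sphere of radius $t$. This replaces $H(x)$ by the average of $O'H(Ox)$ over orthogonal $O$, which has the form $h(\|x\|)x$. By Cauchy--Schwarz, $h(\|X_z\|)$ is integrable under every $\mu$. For a unit vector $e$, put $\Gamma(t)=\E_0[h(\|X_z\|)\exp(te'X_z)]$. The first inequality says that $\Gamma'(t)\geq0$ for $t>0$. The second then gives, for $t\geq1$ and $u$ uniform on the unit sphere,
\[
\E_0\big[\Delta^2\,\E_u\exp(tu'X_z)\big]\leq-2\Gamma(t)\leq-2\Gamma(1).
\]
The inner expectation diverges as $t\to\infty$ whenever $X_z\neq0$. By Fatou's lemma, $\Delta=0$ almost surely at $\mu=0$. All laws in the model have the same null sets, which completes the proof.
\end{proof}

\section{Invariance Properties}\label{sect:inv}

The proposed estimators share the translation and rotation invariance of the estimator in \citet{Spiess}. They also respect linear recombinations of the endogenous regressors, which justifies the use of \eqref{eq:canon}.

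\begin{prop}[Invariance of the proposed estimators]\label{prop:inv}
Let $O=\diag(O_z,O_r)$ with orthogonal blocks of sizes $\ell$ and $s$, let $A\in\R^{m\times m}$ be invertible, and let $b\in\R^m$. Under
\[
(X,Y)\mapsto(OXA,\ O(Y+Xb)),
\]
each of the estimators $\tsls$, $\hat b_i$, $\hat\beta_q$ and $\tilde\beta_\eta$ transforms as $\hat\beta\mapsto A^{-1}(\hat\beta+b)$.
\end{prop}

\begin{proof}
We have $T\mapsto A'TA$ and $S\mapsto A'SA$, and the claim holds for $\tsls$ and $\hat\beta^r$ by substitution. It holds for $\hat b_i$ because $O_r'P_iO_r$ has the same law as $P_i$. It then holds for $\hat\beta_q$ because the weights in \eqref{eq:est} sum to one. Finally, $\mathcal E$ is unchanged and $S^{-1}T(\tsls-\hat\beta^r)$ is multiplied by $A^{-1}$, which gives the claim for $\tilde\beta_\eta$.
\end{proof}

\section*{Conclusion}

In the overidentified Normal model, the bias of 2SLS can be reduced uniformly as soon as there are three instruments, regardless of the number of endogenous regressors. With two or more overidentifying restrictions, extrapolation in the number of instruments reduces it to any polynomial order that the residual degrees of freedom allow, and the variance stays finite.

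The comparison is by canonical direction. It does not extend to each original coefficient, whose 2SLS bias can vanish through cancellation across directions. The proofs also use Normality and homoscedasticity, and I leave open what survives without them.

\end{document}
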